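# Sharp Decay Thresholds for Positively Decomposable Kernels on Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning in a reproducing kernel Krein space (RKKS) with a bounded feature map requires a kernel that is a difference of two bounded positive definite kernels. We determine how fast such a kernel must decay on the cone of $n\times n$ positive definite matrices, $n\ge3$. For functions of the affine-invariant distance we find an explicit exponential rate $\lambda_n$. Up to polynomial factors, this rate is sufficient for smooth profiles and necessary, after local averaging, for all continuous profiles. This gives the critical bandwidth of every geodesic Matérn kernel. We also show that the Stein kernel with exponent $\beta>0$ has such a decomposition exactly when $2\beta$ is an integer or exceeds $\lfloor (n-1)/2\rfloor$. The sufficient condition holds on every symmetric space of non-compact type, where it replaces square integrability by $L^p$ integrability for any $p<4$. The exponent $4$ is optimal.

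## 1. Introduction

Kernels built from a distance or a divergence on a curved space often fail to be positive definite (PD) (Feragen et al., 2015). They can still be used for RKKS learning if they are differences of PD kernels (Ong et al., 2004). Da Costa et al. (2024) asked when this happens. On a non-compact symmetric space they proved it for smooth invariant kernels whose iterated Laplacians are square integrable, and in particular for the Gaussian kernel.

Volume grows exponentially on these spaces. Square integrability therefore excludes the Laplace, Matérn and Stein kernels over a wide range of their parameters. We study this range on the cone $\mathbb S_{++}^n$ of real symmetric positive definite matrices, with $d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_{\mathrm{HS}}$. We require the two PD kernels to be bounded, as they are in the work just cited, but we do not require them to be invariant. Put

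$$
m=\Big\lfloor\frac{n-1}2\Big\rfloor,\qquad
\lambda_n=\frac14\sqrt{\frac{n(n^2-1)}{12}-\frac12\Big\lfloor\frac n2\Big\rfloor}.
$$

Our results are the following.

1. *Geodesic kernels have the critical rate $\lambda_n$.* Let $n\ge3$. If $h(d)$ has a bounded PD decomposition, the local averages of $h$ converge at rate $e^{-\lambda_nr}$, up to a polynomial factor. For smooth profiles the converse holds, again up to a polynomial factor (Theorem 11). Thus $e^{-\lambda d}$ has such a decomposition for $\lambda>\lambda_n$ and has none for $0<\lambda<\lambda_n$.

2. *The Stein kernel is classified completely.* It is PD exactly when $2\beta\in\mathbb N$ or $2\beta>n-1$ (Sra, 2016). It has a bounded PD decomposition exactly when $2\beta\in\mathbb N$ or $2\beta>m$ (Theorem 13).

3. *Half the decay suffices on every symmetric space of non-compact type.* The hypothesis $L^2$ can be replaced by $L^p$ for any $p<4$ (Corollary 6).

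In harmonic analysis, these kernels correspond to Herz–Schur multipliers. They are well understood in rank one (Cowling and Haagerup, 1989) and on trees (Haagerup et al., 2010). In higher rank, Lafforgue (2008) and Lafforgue and de la Salle (2011) discovered that bi-invariant multipliers must converge exponentially at infinity.

The closest quantitative result is due to Parcet et al. (2022). For multipliers on $SL(n,\mathbb R)$, $n\ge5$, that depend only on $\|g\|_{\mathrm{HS}}$, they prove pointwise convergence at rate $\|g\|_{\mathrm{HS}}^{-n/3}$. Their sufficient condition at infinity makes the multiplier integrable, up to a constant. Theorem 14 shows that the sharp exponent, for local averages, is $nm/2$. For geodesic Matérn kernels, Li (2026) shows that positive definiteness forces a rate of at least $\sqrt2(n-2)/8$. Our rate $\lambda_n$ has order $n^{3/2}$, and it is already forced by bounded decomposability.

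**Paper organization and contributions:** Section 2 relates bounded decompositions to Schur multipliers. Section 3 gives sufficient conditions on general symmetric spaces. Section 4 shows that the profile of a decomposable kernel on $\mathbb S^n_{++}$ almost solves an ordinary differential equation. Section 5 combines the two. The longer proofs are in the appendices.

## 2. Kernels and Schur Multipliers

### 2.1 Bounded positive decompositions

**Definition 1.** A Hermitian kernel has a *bounded PD decomposition* if it is a difference of two bounded PD kernels. For any function $k$ of two variables, its *Schur norm* $\|k\|_S$ is the infimum of $\sup_x\|A(x)\|\sup_y\|B(y)\|$ over all Hilbert space factorizations $k(x,y)=\langle A(x),B(y)\rangle$.

This norm does not increase when either variable is composed with a map. It is lower semicontinuous under pointwise convergence, so the triangle inequality extends to series and integrals (Pisier, 2001, Chapter 5).

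**Lemma 2.** *A Hermitian kernel $k$ has a bounded PD decomposition if and only if $\|k\|_S<\infty$.*

*Proof.* A bounded PD kernel has a bounded feature map. Conversely, if $k(x,y)=\langle A(x),B(y)\rangle$ is Hermitian, then $4k$ is the Gram kernel of $A+B$ minus that of $A-B$. ∎

**Remark 3.** Without boundedness, decay plays no role. Let $k$ be a smooth kernel on a manifold and let $(\chi_i)$ be a locally finite smooth partition of unity with compact supports. Each $\chi_i(x)\chi_j(y)k(x,y)$ has finite Schur norm, by Fourier expansion. Hence so does $k(x,y)/(w(x)w(y))$ if $w>0$ grows fast enough, and $k$ has a PD decomposition. Boundedness is what makes point evaluations uniformly bounded on the RKKS.

### 2.2 Invariant kernels on symmetric spaces

Let $G$ be a connected non-compact semisimple Lie group with finite center, or $GL^+(n,\mathbb R)$. Fix an Iwasawa decomposition $G=KAN$ and put $S=AN$. We use the following notation.

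- $\mathfrak a$ is the Lie algebra of $A$, $\mathfrak a^+$ is the closed positive chamber, and $W$ is the Weyl group.
- $\alpha_1,\dots,\alpha_\ell$ are the simple roots, and $\omega_1,\dots,\omega_\ell\in\mathfrak a$ satisfy $\alpha_i(\omega_j)=\delta_{ij}$.
- $\rho$ is the half-sum of the positive roots, with multiplicities.
- $c(g)\in\mathfrak a^+$ is defined by $g\in Ke^{c(g)}K$.

We have $|c(ugu')-c(g)|\le|c(u)|+|c(u')|$. In the coordinates $K e^HK$, Haar measure has density $\prod_{\alpha>0}\sinh^{m_\alpha}\alpha(H)$ (Knapp, 1986, Proposition 5.28).

We call $f:G\to\mathbb C$ a *Schur multiplier* if $f(x^{-1}y)$ has finite Schur norm, which we denote by $\|f\|_S$. Left and right translations preserve this norm. Invariant kernels on $G/K$ correspond to bi-$K$-invariant $f$.

Since $S$ is amenable, every continuous Schur multiplier on $S$ has the form

$$f(s)=\langle\pi(s)v,w\rangle\tag{1}$$

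for a strongly continuous unitary representation $\pi$ (Bożejko and Fendler, 1984; Cowling and Haagerup, 1989, Section 1). As $S$ acts simply transitively on $G/K$, all decompositions below can be chosen continuous and $S$-invariant.

**Example 4.** For $\mathbb S^n_{++}=GL^+(n,\mathbb R)/SO(n)$, the coset of $g$ is $gg^\top$, and $S$ consists of the upper triangular matrices with positive diagonal. The vector $c(g)$ lists the logarithms of the singular values of $g$ in decreasing order, and $d(I,gg^\top)=2|c(g)|$. Moreover,

$$\alpha_j(H)=H_j-H_{j+1},\qquad \omega_j=e_1+\dots+e_j,\qquad \rho_i=\tfrac{n+1}2-i,\qquad|\rho|^2=\tfrac{n(n^2-1)}{12}.$$

## 3. Positive Decompositions for Invariant Kernels: Sufficient Conditions

Let $\varepsilon_i$ be the smallest non-zero value of $|w\rho(\omega_i)|$, $w\in W$. For $H\in\mathfrak a^+$ define

$$
\gamma(H)=\min_{w\in W}\sum_{i:\,w\rho(\omega_i)\ne0}\varepsilon_i\,\alpha_i(H),\qquad
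\sigma(H)=\frac{\rho(H)-\gamma(H)}2 .
$$

Thus $\sigma\le\rho/2$, and $\sigma=0$ in rank one. Let $|f|_q(g)$ be the largest absolute value of a derivative of order at most $q$ of $(u,u')\mapsto f(ugu')$ at $(1,1)$, in fixed charts.

**Theorem 5.** *There are $q$ and $a_0$, depending only on $G$, such that every $f\in C^q(G)$ with*

$$|f|_q(g)\le C(1+|c(g)|)^{-a_0}e^{-\sigma(c(g))}$$

*is a Schur multiplier.*

The proof is in Appendix A. It joins two points by a box in a flat and factors the kernel through the highest point of the box, as seen from infinity. This extends the use of rays to a fixed end on trees and hyperbolic graphs (Ozawa, 2008; Haagerup et al., 2010). The resulting square root is of the kind familiar from Littlewood functions (Bożejko and Fendler, 1991).

**Corollary 6.** *Let $G$ be semisimple and $1\le p<4$. Let $f$ be a smooth Hermitian bi-$K$-invariant function such that $\Delta_{G/K}^jf\in L^p$ for all $j\ge0$. Then its kernel has a bounded PD decomposition. In rank one, any $p<\infty$ is allowed.*

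*Proof.* A $K$-averaged local parametrix gives $f=u*\Delta_{G/K}^jf+u'*f$ for large $j$, with bi-invariant $u,u'\in C_c^q(G)$. Apply this twice and use the commutativity of bi-invariant convolution. Then $f$ is a finite sum of terms $u_1*f_1*u_2$ with $f_1\in L^p$.

Consequently there is $\Phi\in L^p(G)$ such that $|f|_q(g)\le\Phi(g')$ whenever $|c(g')-c(g)|\le1$. One may take a multiple of the sum of the functions $1_B*|f_1|*1_B$, for a large compact set $B$. The set of such $g'$ has volume at least a constant times $e^{2\rho(c(g))}$. Hence $|f|_q(g)\le Ce^{-2\rho(c(g))/p}$. Since $\rho(H)$ is comparable to $|H|$ on $\mathfrak a^+$, Theorem 5 applies. ∎

**Lemma 7.** *For $G=GL^+(n,\mathbb R)$ and $H\in\mathfrak a^+$,*

$$
\sigma(H)\le2\lambda_n|H|,\qquad
\sigma(H)\le\frac m2\sum_i|H_i|,\qquad
\sigma(H)\le\frac{nm}2\Big(H_1-\frac1n\sum_iH_i\Big).
$$

*Proof.* The numbers $S_j=w\rho(\omega_j)$ are the partial sums of a permutation of $\rho$. They lie in $j(n-j)/2+\mathbb Z$. If $j(n-j)$ is odd, then $S_j\ne0$ for every $w$, and $\varepsilon_j\ge1/2$. Therefore

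$$2\sigma(H)\le\sum_j\Big\lfloor\frac{j(n-j)}2\Big\rfloor\alpha_j(H)\le m\sum_j\min(j,n-j)\,\alpha_j(H).$$

The last sum equals $\sum_{i\le n/2}(H_i-H_{n+1-i})\le\sum_i|H_i|$. It is also at most $\sum_j(n-j)\alpha_j(H)=nH_1-\sum_iH_i$. This proves the second and third inequalities.

For the first, fix $w$. We divide $\{1,\dots,n\}$ into consecutive blocks so that $S_j\ne0$ whenever $j$ and $j+1$ share a block. For even $n$, take consecutive pairs. For odd $n$, cut at the zeros of $(S_j)$. At most one piece is a singleton, because only one $\rho_i$ vanishes. Subdivide the other pieces into pairs and triples.

Let $\bar\rho$ be $\rho$ averaged over each block. Then $\rho-\bar\rho$ is a sum of terms $\alpha_j/2$ for pairs and $\alpha_j+\alpha_{j+1}$ for triples. Triples occur only for odd $n$, when all $\varepsilon_j\ge1$. Hence

$$\rho(H)-\sum_{S_j\ne0}\varepsilon_j\alpha_j(H)\le\bar\rho(H)\le|\bar\rho|\,|H|.$$

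Each pair lowers $|\rho|^2$ by $1/2$ and each triple lowers it by $2$. Thus $|\bar\rho|^2\le|\rho|^2-\frac12\lfloor n/2\rfloor=(4\lambda_n)^2$. ∎

## 4. Positive Decompositions for Invariant Kernels: Necessary Conditions

In this section $G=GL^+(n,\mathbb R)$ with $n\ge3$, and $i'=n+1-i$.

### 4.1 A derivative that always decays

The matrices $I+\sum_{i\le m<j}u_{ij}E_{ij}$ form an abelian normal subgroup $U$ of $S$. For $k\le m$, let $\Delta_k(u)=\det(u_{ij'})_{i,j\le k}$ be the corner minors. Put

$$Z=(\Delta_1\cdots\Delta_m)^M,\qquad \tau(y)=\frac12\sum_{i\le m<j,\ j\ne i'}|y_i-y_j|\quad(y\in\mathfrak a),$$

where $M$ is a large integer. For a distribution $\Phi$ on $S\times S$, define

$$\mathcal Z\Phi(s_1,s_2)=Z(\partial_u)Z(\partial_{\tilde u})\,\Phi(s_1u,\tilde us_2)\big|_{u=\tilde u=I}.$$

**Proposition 8.** *There are $M$ and $q$, depending only on $n$, with the following property. If $f$ is a continuous Schur multiplier, then*

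$$\big|\big\langle\mathcal Z[f(s_1e^ys_2)],\Theta\big\rangle\big|\le Ce^{-\tau(y)}\|\Theta\|_{C^q}$$

*for all $y\in\mathfrak a$ and all smooth densities $\Theta$ supported in a fixed compact subset of $S\times S$.*

The proof is in Appendix B. It adapts the spectral measure method of Howe (1982) for the decay of matrix coefficients. By (1), only a representation of the triangular group is available here.

### 4.2 A differential equation for the profile

Define $y^*\in\mathfrak a$ by $y^*_i=y^*_{i'}=(n+2-4i)/2$ for $i\le n/2$, with middle entry $(1-n)/2$ if $n$ is odd. Its decreasing rearrangement is $\rho$ averaged over the pairs $\{1,2\},\{3,4\},\dots$. Hence $|y^*|=4\lambda_n$. The symmetry $y_i^*=y^*_{i'}$ gives

$$\tau(y^*)=\frac14\sum_{i<j}|y_i^*-y_j^*|=\frac12\rho\big(c(e^{y^*})\big)=\frac12|y^*|^2.$$

We consider three bi-invariant functions $D$. Each comes with a direction $y$ and the speed $\kappa$ at which $D(e^{ty})$ grows.

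| Case | $D(g)$ | $y$ | $\kappa$ | $a_*=\tau(y)/\kappa$ |
|---|---|---|---|---|
| geodesic | $\lvert c(g)\rvert$ | $y^*$ | $4\lambda_n$ | $2\lambda_n$ |
| Stein | $\sum_i\log\cosh c_i(g)$ | $e_{m+1}$ | $1$ | $m/2$ |
| norm | $\log\lVert g\rVert_{\mathrm{HS}}-\frac1n\log\det g$ | $-e_{m+1}$ | $1/n$ | $nm/2$ |

In each case $|D|_q$ grows at most polynomially in $|c(g)|$, outside any fixed neighborhood of $K$. For the geodesic case, see Appendix C. In the other cases $D$ is, up to a constant, a linear combination of logarithms of Hilbert–Schmidt norms of finite-dimensional representations, since $\det(I+gg^\top)=\sum_k\|\Lambda^kg\|_{\mathrm{HS}}^2$. Its derivatives of positive order are then bounded.

Put $\partial=(2r)^{-1}d/dr$ in the geodesic case and $\partial=d/dr$ otherwise.

**Definition 9.** A distribution $h$ on a half-line belongs to $\mathcal D_a$ if there are $C$ and $q$ such that

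$$|\langle h,\varphi(\cdot-r)\rangle|\le Cr^Ce^{-ar}\|\varphi\|_{C^q}$$

for all large $r$ and all $\varphi\in C_c^\infty(-1,1)$.

This space is stable under differentiation and under multiplication by $r^{\pm1}$.

**Proposition 10.** *In each case there are $\varepsilon>0$ and a non-zero polynomial $\mathsf p$ with the following property. If $h$ is continuous, $h\circ D$ is a Schur multiplier and $h\in\mathcal D_a$ for some $a\ge0$, then*

$$\mathsf p(\partial)h\in\mathcal D_{\min(a+\varepsilon,\,a_*)}.$$

*The roots of $\mathsf p$ lie in $\{0\}$ in the geodesic case, in $\frac12\mathbb Z$ in the Stein case, and in $\{0,2,4,\dots\}$ in the norm case.*

*Proof.* **I. Reduction to block diagonal matrices.** Let $L$ be the centralizer of $y$ in $S$. Let $N^\pm$ be the unipotent groups with entries in the positions $(i,j)$ where $\pm(y_i-y_j)>0$. Iwasawa decompositions give smooth factorizations

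$$s_1=k_1l_1n_+,\qquad s_2=n_-l_2k_2,\qquad k_i\in K,\ l_i\in L,\ n_\pm\in N^\pm.$$

As $t\to+\infty$, both $e^{-ty}n_+e^{ty}$ and $e^{ty}n_-e^{-ty}$ tend to $I$ exponentially. Since

$$n_+e^{ty}n_-=(e^{ty}n_-e^{-ty})\;e^{ty}\;n_-^{-1}(e^{-ty}n_+e^{ty})n_-,$$

the difference $c(s_1e^{ty}s_2)-c(l_1l_2e^{ty})$ is exponentially small, locally uniformly in $(s_1,s_2)$.

Let $l^\circ$ denote $l$ with row and column $m+1$ deleted. Define $D^0(l)$ for $l\in L$, in the three cases, as

$$D(l),\qquad \log(l_{m+1,m+1}/2)+\sum_i\log\cosh c_i(l^\circ),\qquad\log\|l^\circ\|_{\mathrm{HS}}-\tfrac1n\log\det l.$$

Put $\tilde r_t=D(s_1e^{ty}s_2)$ and $r_t=D^0(l_1l_2e^{ty})$. On compact sets both equal $\kappa t+O(1)$, their derivatives grow at most polynomially in $t$, and their difference is exponentially small. Interpolation between $C^0$ and high-order $C^k$ norms gives $\varepsilon>0$ such that

$$\|\tilde r_t-r_t\|_{C^k}=O(e^{-\varepsilon\kappa t})\quad\text{for every }k.\tag{2}$$

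Write $s_1=s_1'e^{\theta y}$, where the logarithm of the diagonal of $s_1'$ is orthogonal to $y$. Then $r_t$ depends on $t$ and $\theta$ only through $t+\theta$, and $\partial_\theta r_t\to\kappa$ locally uniformly.

**II. Replacing $\tilde r_t$ by $r_t$.** For a test density $\Theta$ with support in a fixed compact set,

$$\big\langle\mathcal Z[h(\tilde r_t)-h(r_t)],\Theta\big\rangle=\int_0^1\Big\langle h',\ \big(r_t+v(\tilde r_t-r_t)\big)_*\big[(\tilde r_t-r_t)\mathcal Z^\top\Theta\big]\Big\rangle\,dv .$$

The function under which we push forward can replace $\theta$ as a coordinate. By (2), the push-forward has $C^k$ norm $O(t^Ce^{-\varepsilon\kappa t}\|\Theta\|_{C^{k'}})$ for some $k'$. It is supported within $O(1)$ of $\kappa t$. Put $a'=\min(a+\varepsilon,a_*)$. Using $h'\in\mathcal D_a$ and Proposition 8, we obtain, for some $q'$,

$$|\langle\mathcal Z[h(r_t)],\Theta\rangle|\le Ct^Ce^{-a'\kappa t}\|\Theta\|_{C^{q'}}.\tag{3}$$

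**III. The differential equation.** Give $u_{ij}$ the weight $y_i-y_j$. Since $y_i=y_{i'}$ for $i\le m$, every monomial of $Z$ has weight zero. A monomial containing a variable of non-zero weight therefore contains variables of both signs.

The function $r_t$ is right $N^+$-invariant in $s_1$ and left $N^-$-invariant in $s_2$. As $U$ is abelian, these monomials contribute nothing to $\mathcal Z[h(r_t)]$. We may thus replace $Z$ by its restriction $Z_0$ to $U^0=U\cap L$.

Put $T=(D^0)^2$ in the geodesic case and $T=D^0$ otherwise, so that $\partial$ is differentiation with respect to $T$. For $u\in U^0$, the difference $T(l_1ul_2e^{ty})-T(l_1l_2e^{ty})$ does not depend on $t$. In the geodesic case, this holds because $e^{ty}$ is scalar on each block of $L$ and the blocks of $u$ have determinant one. The chain rule gives

$$\mathcal Z[h(r_t)]=\big(\mathsf p_{s_1,s_2}(\partial)h\big)(r_t),\qquad
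\mathsf p_{s_1,s_2}(z)=e^{-zT(l_1l_2)}Z_0(\partial_u)^2e^{zT(l_1ul_2)}\big|_{u=I}.$$

These polynomials have bounded degree and do not depend on $t$ or $\theta$. Apply (3) with

$$\Theta=\psi(s_1',s_2)\,\varphi(r_t-\kappa t)\,\partial_\theta r_t\;d\theta\,ds_1'\,ds_2,$$

where $\psi$ is any test function and $\theta$ ranges over a sufficiently long fixed interval. We find $\mathsf p_\psi(\partial)h\in\mathcal D_{a'}$, where $\mathsf p_\psi=\int\psi\,\mathsf p_{s_1',s_2}$. Let $\mathsf p$ generate the ideal spanned by all $\mathsf p_\psi$. Then $\mathsf p(\partial)h\in\mathcal D_{a'}$. Any root $z$ of $\mathsf p$ is a root of every $\mathsf p_{s_1,s_2}$, so

$$Z_0(\partial_u)^2e^{zT(u)}=0\quad\text{on }U^0.\tag{4}$$

**IV. The roots.** We show that (4) confines $z$ to the stated sets. This also proves $\mathsf p\ne0$.

In the geodesic case, $U^0$ has coordinates $x_i=u_{ii'}$, $i\le m$. The polynomial $Z_0$ is a non-zero monomial, and $T(u)=\sum_i2\operatorname{arsinh}^2(x_i/2)$. By (4), $\exp(2z\operatorname{arsinh}^2(x/2))$ is a polynomial. Its logarithmic derivative is asymptotic to $4z\log x/x$, so it is rational only if $z=0$.

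In the other two cases $Z_0=Z$. This polynomial involves only the upper right $m\times m$ block, which we again call $u$. We set the remaining coordinates to zero.

In the Stein case, $e^{zT(u)}=2^{-z}\det(I+uu^\top/4)^z$. Replace $u$ by $Ru$ and let $R\to\infty$. Since $Z$ is homogeneous, $Z(\partial_u)^2$ annihilates $(\det u)^{2z}$ on $GL^+(m,\mathbb R)$. The constant coefficient operators annihilating this function thus form a non-zero ideal. It is invariant under left and right multiplication by $GL^+(m,\mathbb R)$, hence by $GL(m,\mathbb C)$. Its zero set therefore contains no invertible matrix, and by the Nullstellensatz the ideal contains a power of $\det(\partial_u)$. Iterating Cayley's identity (Caracciolo et al., 2013),

$$\det(\partial_u)(\det u)^s=s(s+1)\cdots(s+m-1)(\det u)^{s-1},$$

gives $2z\in\mathbb Z$.

In the norm case, $e^{zT(u)}=(n-1+\|u\|_{\mathrm{HS}}^2)^{z/2}$. By (4), its Fourier transform on $\mathbb R^{m^2}$ is supported in the cone $\{Z=0\}$. The support is rotation invariant, so it is $\{0\}$. The function is therefore a polynomial, and $z\in\{0,2,4,\dots\}$. ∎

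## 5. Sharp Thresholds

### 5.1 Geodesic kernels

**Theorem 11.** *Let $n\ge3$, let $h:[0,\infty)\to\mathbb R$ be continuous, and let $k=h(d(\cdot,\cdot))$ on $\mathbb S_{++}^n$.*

1. *If $k$ has a bounded PD decomposition, there are constants $h_\infty$ and $C$ such that, for every $\varphi\in C_c^\infty(\mathbb R)$,*
$$\int\big(h(r+s)-h_\infty\big)\varphi(s)\,ds=O(r^Ce^{-\lambda_nr})\qquad(r\to\infty).$$
*If $h$ is monotone, then $h(r)-h_\infty=O(r^Ce^{-\lambda_nr})$.*

2. *There is $C_n$ such that $k$ has a bounded PD decomposition whenever $h$ is smooth on $(0,\infty)$ and, for some $h_\infty\in\mathbb R$, some $\eta>0$ and all $j\ge0$,*
$$(h-h_\infty)^{(j)}(r)=O(r^{-C_n}e^{-\lambda_nr})\quad(r\to\infty),\qquad (h-h(0))^{(j)}(r)=O(r^{\eta-j})\quad(r\to0).$$

*Proof.* We first record how to integrate in $\mathcal D_a$ when $a>0$. Suppose $F'\in\mathcal D_a$. Then $\langle F,\varphi(\cdot-r)\rangle$ converges as $r\to\infty$, with error $O(r^Ce^{-ar}\|\varphi\|_{C^q})$. The limit vanishes when $\varphi$ is a derivative of a test function, so it is a constant times $\int\varphi$. Hence $F$ is a constant plus an element of $\mathcal D_a$.

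For part 1, let $F(r)=h(2r)$ and take the geodesic $D$. Then $F\circ D$ is a Schur multiplier. In particular $F$ is bounded, so $F\in\mathcal D_0$.

Suppose that, after subtracting a constant, $F\in\mathcal D_a$. By Proposition 10, $\partial^jF\in\mathcal D_{a'}$ for some $j$, where $a'=\min(a+\varepsilon,2\lambda_n)$. Integrating $j$ times shows that $F$ is a polynomial in $r^2$ plus an element of $\mathcal D_{a'}$. The polynomial is constant because $F$ is bounded. Constants are Schur multipliers, so the argument can be repeated. After finitely many steps, $F-h_\infty\in\mathcal D_{2\lambda_n}$, which is the claim. For monotone $h$, take $\varphi\ge0$ supported in $(-1,0)$.

For part 2, let $\chi$ be a smooth cutoff with small support, equal to $1$ near $0$, and write

$$h=h_\infty+\chi\cdot(h-h(0))+\big[\chi\cdot(h(0)-h_\infty)+(1-\chi)(h-h_\infty)\big].$$

The second term gives a Schur multiplier by Lemma 20. For large $C_n$, the third satisfies the hypothesis of Theorem 5, by Lemmas 7 and 19. ∎

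**Example 12.** The geodesic Matérn kernel $(\lambda d)^\nu K_\nu(\lambda d)$, $\nu>0$, has a bounded PD decomposition if $\lambda>\lambda_n$ and has none if $0<\lambda<\lambda_n$. This follows from the standard expansions of $K_\nu$ at $0$ and $\infty$. The Laplace kernel is the case $\nu=1/2$. The first thresholds are $\lambda_3=\sqrt6/8$, $\lambda_4=1/2$, $\lambda_5=3/4$ and $\lambda_6=1$. By comparison, square integrability requires $\lambda\ge|\rho|/2>2\lambda_n$.

The kernel $\exp(-\lambda d^s)$ has a bounded PD decomposition for every $\lambda>0$ if $s>1$, and for no $\lambda>0$ if $0<s<1$. The rational quadratic kernels $(1+\lambda d^2)^{-s}$, with $\lambda,s>0$, never have one.

### 5.2 The Stein kernel

The Stein kernel, used for covariance data by Harandi et al. (2012), is

$$k_\beta(X,Y)=\frac{\det(XY)^{\beta/2}}{\det\big(\frac{X+Y}2\big)^\beta}.$$

**Theorem 13.** *Let $n\ge2$ and $\beta>0$. The kernel $k_\beta$ on $\mathbb S^n_{++}$ has a bounded PD decomposition if and only if $2\beta\in\mathbb N$ or $2\beta>\lfloor(n-1)/2\rfloor$.*

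*Proof.* We have $k_\beta(I,gg^\top)=e^{-\beta D(g)}$ for the Stein $D$. The identity

$$\det(X+Y)^{-1/2}=\int_{\mathbb R^n}e^{-\pi x^\top Xx}e^{-\pi x^\top Yx}\,dx$$

shows that $k_{1/2}$ is PD, and hence so are its integer powers. If $2\beta>m$, Theorem 5 applies by Lemma 7, since $D(g)=\sum_i|c_i(g)|+O(1)$.

Suppose finally that $2\beta<m$ and that $k_\beta$ has a bounded PD decomposition. Then $n\ge3$. Proposition 10, applied to $h(r)=e^{-\beta r}$, gives $\mathsf p(-\beta)e^{-\beta r}\in\mathcal D_{a'}$ for some $a'>\beta$. Hence $\mathsf p(-\beta)=0$, and $2\beta$ is an integer. ∎

### 5.3 Functions of the matrix norm

**Theorem 14.** *Let $n\ge3$, let $h:\mathbb R\to\mathbb C$ be continuous, and let $f(g)=h(\log\|g\|_{\mathrm{HS}})$ on $SL(n,\mathbb R)$. If $f$ is a Schur multiplier, then $h-h_\infty\in\mathcal D_{nm/2}$ for some constant $h_\infty$. Conversely, for a suitable $C_n$, $f$ is a Schur multiplier whenever $h$ is smooth and $(h-h_\infty)^{(j)}(r)=O(r^{-C_n}e^{-nmr/2})$ as $r\to\infty$, for all $j\ge0$.*

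*Proof.* Sufficiency follows from Theorem 5 and Lemma 7.

For necessity, compose $f$ with the homomorphism $g\mapsto g/(\det g)^{1/n}$ and apply Proposition 10 in the norm case. Suppose $z\ge0$, $a>0$ and $F'-zF\in\mathcal D_a$. Integrating $(e^{-zr}F)'\in\mathcal D_{a+z}$ shows that $F$ is a multiple of $e^{zr}$ modulo $\mathcal D_a$. Thus $\mathsf p(\partial)h\in\mathcal D_{a'}$ implies that, modulo $\mathcal D_{a'}$, $h$ is an exponential polynomial with non-negative exponents. It is constant because $h$ is bounded. Now iterate as in Theorem 11. ∎

**Remark 15.** Corollary 6 fails for every $p>4$. Let $n\ge3$ be odd and choose $n(n-1)/p<s<n(n-1)/4=nm/2$. On $SL(n,\mathbb R)$ we have $2\rho(H)\le n(n-1)H_1$, so $f(g)=\|g\|_{\mathrm{HS}}^{-s}$ and all its derivatives lie in $L^p$. By Theorem 14, $f$ is not a Schur multiplier. Hence one of the Hermitian functions $f(g)+f(g^{-1})$ and $i(f(g)-f(g^{-1}))$ has no bounded PD decomposition.

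## 6. Conclusion

On positive definite matrices, bounded decomposability requires about half the decay that square integrability does. We have found the exact rate for geodesic kernels and for functions of the matrix norm, and all admissible exponents for the Stein kernel.

We have not decided the endpoint $\lambda=\lambda_n$ for Matérn kernels. We also do not claim that $\sigma$ is optimal in every direction or on every symmetric space, or that the two PD kernels can be chosen invariant under all of $G$.

## Appendix A.

We prove Theorem 5. Constants below depend only on $G$. Let $L_0$ be the centralizer of $\mathfrak a$ in $G$, and let $\bar N$ be opposite to $N$. On the open cell $\bar NL_0N$, define $E_H(\bar nln)=\bar nl\,e^Hn$ for $H\in\mathfrak a^+$. Write $\bar n(\xi)$ for the $\bar N$-component of $\xi$.

**Lemma 16.** *There is a neighborhood $V_0$ of $1$ such that, for all $H',H''\in\mathfrak a^+$ and $\xi,\xi'\in V_0$,*

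$$E_{H'}(\xi)E_{H''}(\xi')=E_{H'+H''}(\xi*\xi'),\qquad \bar n(\xi*\xi')\,e^{H'}=E_{H'}(\xi)\,u(\xi,\xi').$$

*The maps $*$ and $u$ depend on $H',H''$. They send $(1,1)$ to $1$, and each of their derivatives is bounded uniformly in $H',H''$.*

*Proof.* Write $\xi=\bar n_1l_1n_1$, $\xi'=\bar n_2l_2n_2$ and $n_1\bar n_2=\bar n_3l_3n_3$. The identities hold with

$$\xi*\xi'=\bar n_1l_1(e^{H'}\bar n_3e^{-H'})\,l_3\,(e^{-H''}n_3e^{H''})\,l_2n_2,\qquad u=n_1^{-1}\bar n_3l_1^{-1}.$$

In exponential coordinates, both conjugations are linear contractions. ∎

Give $\Lambda^{\dim\mathfrak n}\mathfrak g$ the standard inner product, for which $K$ acts orthogonally and $\mathfrak a$ symmetrically. Let $v_0$ be a unit vector spanning $\Lambda^{\dim\mathfrak n}\mathfrak n$. It is fixed by $N$ and has weight $2\rho$. Define the *height* and the *direction* of $z\in G$ by

$$b(z)=-\tfrac12\log\|z^{-1}v_0\|,\qquad v(z)=z^{-1}v_0/\|z^{-1}v_0\|\in Kv_0 .$$

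The height changes by a bounded amount when $z$ is multiplied on the right by a bounded element. Let $v_\mu$ be the component of $v$ of weight $2\mu$, and put $b_i(v)=\sum_\mu\mu(\omega_i)\|v_\mu\|^2$. Then, for $Y\in\mathfrak a$,

$$\frac{d}{ds}b(ze^{s\omega_i})\Big|_{s=0}=b_i(v(z)),\qquad b(z)-b(ze^Y)\ge-\mu(Y)+\tfrac12\log\|v(z)_\mu\|.\tag{5}$$

**Lemma 17.** *For a compact $B\subset G$ and all $x\in G$, $H\in\mathfrak a^+$ and $s\in\mathbb R$,*

$$\operatorname{vol}\{z\in xBe^{\pm H}B:\ b(z)-b(x)\ge s\}\le C_B(1+|H|)^Ce^{\rho(H)-s}.$$

*Proof.* The function $b$ is right $K$-invariant and satisfies $b(xg)=b(x)+b(g)$ for $x\in S$. Enlarge $B$ to be bi-$K$-invariant. We may then take $x=1$.

The average $\int_Ke^{b(kg)}dk$ is Harish-Chandra's function $\Xi(g)$. It is at most $C(1+|c(g)|)^Ce^{-\rho(c(g))}$ (Knapp, 1986, Proposition 7.15). The Haar density is at most $e^{2\rho(c(g))}$, and $\rho(c(e^{-H}))=\rho(H)$. So the integral of $e^b$ over $Be^{\pm H}B$ is at most $C_B(1+|H|)^Ce^{\rho(H)}$. Apply Markov's inequality. ∎

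**Lemma 18.** *There is $\delta\in(0,1)$ with the following property. Let $H',H''\in\mathfrak a^+$ and $v\in Kv_0$. Suppose that $b_i(v)\ge-\delta$ whenever $\alpha_i(H')>0$, and that $b_i(v)\le\delta$ whenever $\alpha_i(H'')>0$. Then there are $\mu^\pm\in W\rho$ with $\|v_{\mu^\pm}\|\ge\delta$ and*

$$\mu^+(H')-\mu^-(H'')\ge\gamma(H'+H'').\tag{6}$$

*Proof.* Fix the sets $I'=\{i:\alpha_i(H')>0\}$ and $I''=\{i:\alpha_i(H'')>0\}$. Assume first that the hypotheses hold with $\delta=0$.

By the Bruhat decompositions, $v$ is proportional to $nwv_0$ and to $\bar nw'v_0$, for some $n\in N$, $\bar n\in\bar N$ and $w,w'\in W$. Hence $\{\mu:v_\mu\ne0\}$ contains elements $\mu^\pm\in W\rho$ such that $\mu^-(\omega_i)\le\mu(\omega_i)\le\mu^+(\omega_i)$ for every $i$ and every $\mu$ in this set.

The number $b_i(v)$ is an average of these $\mu(\omega_i)$ with positive coefficients. For $i\in I'$ we get $\mu^+(\omega_i)\ge0$. For $i\in I''$ we get $\mu^-(\omega_i)\le0$, and equality forces $\mu^+(\omega_i)=0$. Thus every term of

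$$\mu^+(H')-\mu^-(H'')=\sum_i\big(\mu^+(\omega_i)\alpha_i(H')-\mu^-(\omega_i)\alpha_i(H'')\big)$$

is non-negative. When $\mu^+(\omega_i)\ne0$, the term is at least $\varepsilon_i\alpha_i(H'+H'')$. This proves (6) for all $H',H''$ with the given $I',I''$.

Now take the maximum of $\min(\|v_{\mu^+}\|,\|v_{\mu^-}\|)$ over the pairs that satisfy (6) for all such $H',H''$. This is a continuous function on the compact set $Kv_0$. It is positive where the hypotheses hold with $\delta=0$. By compactness, for small $\delta$ it is at least $\delta$ where they hold with $\delta$. There are finitely many choices of $I',I''$. ∎

*Proof of Theorem 5.* **I. Localization.** Let $V$ be a small neighborhood of $1$, fixed in step III. Take $\chi\in C_c^\infty(V)$ with $0\le\chi\le1$ and $\chi=1$ near $1$. Apply Lemma 16 with $H'=0$ or $H''=0$. It shows that $\chi_H=\chi\circ E_H^{-1}$ has $|\chi_H|_q$ bounded uniformly in $H$, and equals $1$ on $V'e^HV'$ for a fixed neighborhood $V'$ of $1$.

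Let $H$ range over a maximal $1$-separated subset of $\mathfrak a^+$. For suitable finite sets $\{g_i\}$ and $\{g_j'\}$, the sets $g_iV'e^HV'g_j'$ cover $G$. The corresponding translates $\chi_1,\chi_2,\dots$ of the $\chi_H$ have bounded overlap. So $\chi_k\prod_{j<k}(1-\chi_j)$ is a partition of unity with uniformly bounded derivatives. It therefore suffices to prove

$$\|F\circ E_H^{-1}\|_S\le C(1+|H|)^Ce^{\sigma(H)}\|F\|_{C^q}\qquad(F\in C_c^q(V)),\tag{7}$$

and to sum over $H$ with $a_0$ large. We take $q=2\dim G+1$.

**II. Selecting the highest point.** Put $h_i=\alpha_i(H)$, $Q=\prod_i[-1,h_i+1]$, and $t\cdot\omega=\sum_it_i\omega_i$. Fix $R>1+\max_{i,v}|b_i(v)|$. Choose smooth non-decreasing functions $\psi_i$, with uniformly bounded derivatives, equal to $-R$ on $(-\infty,-1]$, to $0$ on $[0,h_i]$, and to $R$ on $[h_i+1,\infty)$.

For $g\in G$, consider the map

$$\Psi_g(t)=\big(\psi_i(t_i)-b_i(v(ge^{t\cdot\omega}))\big)_{i\le\ell}.$$

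Its $i$th component is below $-1$ on the face $t_i=-1$ of $Q$ and above $1$ on the opposite face. It therefore has degree one over $(-1,1)^\ell$. Fix $\eta\in C_c^\infty((-\delta,\delta)^\ell)$ with integral one. Then

$$\int_Q\eta(\Psi_g(t))\det D\Psi_g(t)\,dt=1.\tag{8}$$

For $t\in Q$, let $t'$ be the nearest point of $\prod_i[0,h_i]$, and put $H'=t'\cdot\omega$ and $H''=H-H'$. Both lie in $\mathfrak a^+$, and $t\cdot\omega-H'$ is bounded. The integrand of (8) can be written as $J_t(ge^{H'})$. Here $J_t(z)$ is a smooth function of $v(z)$, with derivatives bounded uniformly in $t$ and $H$.

If $\alpha_i(H')>0$ then $\psi_i(t_i)\ge0$, and if $\alpha_i(H'')>0$ then $\psi_i(t_i)\le0$. So Lemma 18 applies to $v(ge^{t\cdot\omega})$ wherever the integrand is non-zero. A bounded element of $A$ changes weight components by bounded factors. Hence there is a constant $\delta'>0$ such that

$$J_t(z)\ne0\ \Longrightarrow\ \|v(z)_{\mu^\pm}\|\ge3\delta'\ \text{ for some }\mu^\pm\in W\rho\text{ satisfying (6)}.\tag{9}$$

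If $x^{-1}y=E_H(\zeta)$ with $\zeta\in V$, put $z_*=x\,\bar n(\zeta)e^{H'}$ and $k_t(x,y)=F(\zeta)J_t(z_*)$. Otherwise put $k_t(x,y)=0$. By (8) with $g=x\bar n(\zeta)$, the kernel in (7) is $\int_Qk_t\,dt$. Since $Q$ has polynomial volume, it remains to bound $\|k_t\|_S$.

**III. Separating the variables.** Choose a coordinate neighborhood $V_1\subset V_0$ of $1$ so small that $\|v(zg^{\pm1})-v(z)\|\le\delta'$ for all $z$, whenever $g$ is an element of $V_1$ or one of its three components. Take $\chi'\in C_c^\infty(V_1)$ equal to $1$ near $1$. Take $\phi\in C_c^\infty(V)$ with integral one. Since $G$ is unimodular,

$$k_t(x,y)=\int_Gk_t(x,y)\,\phi(z^{-1}z_*)\,dz.$$

Suppose the integrand is non-zero. Write $z_*=zu$ and $\zeta=\bar nln$. Then $u,\zeta\in V$ and

$$x^{-1}z=\bar ne^{H'}u^{-1},\qquad z^{-1}y=ue^{H''}ln.$$

By Lemma 16, we can fix $V\subset V_1$ so small that $\xi=E_{H'}^{-1}(x^{-1}z)$ and $\xi'=E_{H''}^{-1}(z^{-1}y)$ then exist and lie in $\{\chi'=1\}$. Conversely, whenever $\xi,\xi'\in V_1$, the same lemma gives $\zeta=\xi*\xi'$ and $u=u(\xi,\xi')$. The integrand therefore equals

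$$\Theta_z(\xi,\xi')=F(\xi*\xi')\,\phi(u(\xi,\xi'))\,J_t(z\,u(\xi,\xi'))\,\chi'(\xi)\chi'(\xi'),$$

understood as zero unless $\xi,\xi'\in V_1$.

The $C^q$ norm of $\Theta_z$ is at most $C\|F\|_{C^q}$, uniformly in $z$, $t$ and $H$. Fourier expansion in the chart gives

$$\Theta_z(\xi,\xi')=\sum_{j,j'}a_{jj'}(z)\,e_j(\xi)e_{j'}(\xi'),\qquad\sum_{j,j'}\sup_z|a_{jj'}(z)|\le C\|F\|_{C^q},$$

where $|e_j|\le1$ and $e_j$ is extended by zero outside $V_1$.

**IV. Counting.** By (9), $\Theta_z=0$ unless $\|v(z)_{\mu^\pm}\|\ge2\delta'$ for a pair satisfying (6). Divide these $z$ into at most $|W|^2$ measurable sets according to the pair, and let $\Omega$ be one of them.

For $z\in\Omega$, $\xi=\bar n_1l_1n_1\in V_1$ and $\xi'=\bar n_2l_2n_2\in V_1$, we have

$$x=zn_1^{-1}e^{-H'}(\bar n_1l_1)^{-1},\qquad y=z\bar n_2e^{H''}l_2n_2.$$

Apply (5) at $zn_1^{-1}$ and at $z\bar n_2$. The choice of $V_1$ gives

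$$b(z)-b(x)\ge\mu^+(H')-C,\qquad b(z)-b(y)\ge-\mu^-(H'')-C.$$

The integral $\int_\Omega a_{jj'}(z)e_j(\xi)e_{j'}(\xi')\,dz$ is an inner product in $L^2(\Omega)$ of a vector depending only on $x$ and a vector depending only on $y$. By Lemma 17, its Schur norm is at most

$$C(1+|H|)^C\sup_z|a_{jj'}(z)|\,\exp\tfrac12\big(\rho(H')-\mu^+(H')+\rho(H'')+\mu^-(H'')\big).$$

By (6), the exponent is at most $\sigma(H)$. Summing over $j$, $j'$ and $\Omega$ proves (7). ∎

## Appendix B.

We prove Proposition 8. Let $\pi$ be a strongly continuous unitary representation of $S$. For a smooth vector $v$, let $\|v\|_q$ be the sum of the norms of its derivatives of order at most $q$. Regard $Z$ as an element of the enveloping algebra of $U$. We claim that, for suitable $M$ and $q$,

$$|\langle\pi(e^y)\pi(Z)v,\pi(Z)w\rangle|\le Ce^{-\tau(y)}\|v\|_q\|w\|_q.\tag{10}$$

This suffices. For $\Theta=\Theta_1\otimes\Theta_2$, use (1) and apply (10) to $\int\pi(s)v\,\Theta_2(ds)$ and $\int\pi(s)^{-1}w\,\overline{\Theta_1}(ds)$. General $\Theta$ follow by Fourier expansion, after increasing $q$.

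Let $P$ be the spectral measure of $\pi|_U$, on the space of matrices $\xi=(\xi_{ij})_{i\le m<j}$. Put $\Delta=\Delta_1\cdots\Delta_m$. Up to a unimodular constant, $\pi(Z)=P(\Delta^M)$.

Conjugation by $N$ acts on $\xi$ by adding multiples of earlier rows to later rows, and of later columns to earlier columns. It preserves each $\Delta_k$. For $X\in\mathfrak n$, differentiating the conjugation identity gives a linear vector field $X^\#$ with

$$\langle P(X^\#F)v,w\rangle=-\langle P(F)\pi(X)v,w\rangle-\langle P(F)v,\pi(X)w\rangle.\tag{11}$$

This holds for smooth vectors and for smooth $F$ whose derivatives grow polynomially, since the spectral measures of smooth vectors have finite moments of all orders.

Let $I=\{(i,j):i\le m<j,\ j\ne i'\}$ and $\mathcal R=\mathbb R[\xi,1/\Delta]$. We have $\partial\Delta_k/\partial\xi_{kk'}=\Delta_{k-1}$, with $\Delta_0=1$, and $\Delta_k$ does not involve $\xi_{ll'}$ for $l>k$. So $\xi_I=(\xi_{ij})_{(i,j)\in I}$ and $\Delta_1,\dots,\Delta_m$ are coordinates on $\{\Delta\ne0\}$. The coordinate vector fields $V_{ij}$, $(i,j)\in I$, have coefficients in $\mathcal R$.

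Gaussian elimination, using an element of $N$ with entries in $\mathcal R$, moves $\xi$ to the matrix whose only non-zero entries are $\Delta_k/\Delta_{k-1}$ in the positions $(k,k')$. At this matrix, the elementary row and column operations generate each direction in $I$, with a coefficient that is invertible in $\mathcal R$. These directions span the common kernel of the $d\Delta_k$. Transporting back, we see that each $V_{ij}$ is an $\mathcal R$-linear combination of the fields $X^\#$.

Let $\nu_v$ be the image of the measure $\Delta^{2M}\langle P(d\xi)v,v\rangle$ under $\xi\mapsto\xi_I$. Put $Q(\xi_I)=\prod_I(1+\xi_{ij}^2)^2$. For large $M$, the operator $Q\Delta^{2M}\prod_IV_{ij}$ is a finite sum of operators of the form $X_1^\#\cdots X_k^\#\circ(\text{multiplication by a polynomial})$. Repeated use of (11) gives

$$\Big|\int\Big(\prod_I\partial_{ij}\Big)\chi\cdot Q\,d\nu_v\Big|\le C\|\chi\|_\infty\|v\|_q^2\qquad(\chi\in C_c^\infty(\mathbb R^I)).$$

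So the full mixed derivative of the finite measure $Q\nu_v$ has mass at most $C\|v\|_q^2$. Mollify and integrate once in each variable. This shows that $\nu_v$ has a density bounded by $C\|v\|_q^2/Q$. The same holds for $w$.

The operator $\pi(e^y)$ dilates the coordinate $\xi_{ij}$ by $e^{y_j-y_i}$. By the Cauchy–Schwarz inequality for spectral measures, the left side of (10) is at most the integral of the geometric mean of the two densities. This is bounded by

$$C\|v\|_q\|w\|_q\prod_{(i,j)\in I}\int_{\mathbb R}\frac{e^{(y_i-y_j)/2}\,ds}{(1+e^{2(y_i-y_j)}s^2)(1+s^2)}.$$

Each integral is at most a constant times $e^{-|y_i-y_j|/2}$. This proves (10). ∎

## Appendix C.

We prove the two facts about the affine-invariant distance used above.

**Lemma 19.** *On $GL^+(n,\mathbb R)$, the function $T(g)=|c(g)|^2$ satisfies $|T|_q(g)\le C_q(1+|c(g)|)^2$ for every $q$.*

*Proof.* We have $4T(ugu')=\operatorname{tr}\log^2(u'^\top g^\top u^\top ugu')$. Allow $u,u'$ to be complex matrices near $I$. Every eigenvalue of the matrix in parentheses has the form

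$$\frac{\langle u^\top u\,gv,gv\rangle}{\langle(u'u'^\top)^{-1}v,v\rangle}$$

for some non-zero $v\in\mathbb C^n$. On a neighborhood of $(I,I)$ independent of $g$, this number has positive real part, and its modulus is within a factor $2$ of $\|gv\|^2/\|v\|^2$. The function is therefore holomorphic there and bounded by $C(1+|c(g)|)^2$. Apply Cauchy's estimates. ∎

**Lemma 20.** *Let $h$ be smooth on $(0,\infty)$ and supported near $0$. Suppose $h(0)=0$ and $h^{(j)}(r)=O(r^{\eta-j})$ for some $\eta>0$ and all $j\ge0$. Then $h(d(\cdot,\cdot))$ has finite Schur norm.*

*Proof.* Identify $\mathbb S^n_{++}$ with $S$, equipped with left Haar measure. Split the kernel smoothly into invariant pieces $k_j$ supported where $d\asymp2^{-j}$. For a fixed bump function $\phi\ge0$ on the Lie algebra of $S$,

$$k_j(x,y)=c_j^{-1}\int_S\phi\big(2^j\log(z^{-1}x)\big)k_j(x,y)\,dz,\qquad c_j\asymp2^{-j\dim S}.$$

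The integrand is a function of $\xi=2^j\log(z^{-1}x)$ and $\xi'=2^j\log(z^{-1}y)$, supported in a fixed compact set. Its $C^q$ norm is $O(2^{-j\eta})$, because $d^2$ is smooth and vanishes to second order on the diagonal.

Expand it in a Fourier series, as in step III of Appendix A. Each term is an inner product in $L^2(S)$ of bounded functions supported on sets of measure $O(c_j)$. Hence $\|k_j\|_S=O(2^{-j\eta})$, which is summable. ∎
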